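\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\bdelta}{\boldsymbol\delta}
\newcommand{\bOmega}{\boldsymbol\Omega}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\cov}{cov}

\title{Dose Weighting for Causal Inference Involving a Semi-Continuous Exposure and an Unmeasured Confounder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal analyses of a semi-continuous exposure commonly use a logistic model for exposure status and a linear model for the log dose, and assume that every confounder is measured. We show that a confounder entering both parts need not be measured. Weighting exposed individuals by a suitable power of their dose gives them exactly the confounder distribution of the unexposed. If the confounder is independent of the measured covariates, the power is identified whenever the probability of exposure takes at least three values, and two values are not enough. This holds for unspecified covariate effects and arbitrary light-tailed distributions of the confounder and the dose error. Under explicit conditions, the status and dose effects are then identified without an instrument, a proxy or a sensitivity parameter, as is a nonlinear dose--response curve that varies with the confounder. For linear models we give a root-$n$ consistent, asymptotically normal two-stage estimator. We also prove that the logit is the only monotone link with a balancing weight that does not depend on the dose error variance.
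\end{abstract}

\section{Introduction}
\subsection{Background}

Exposures such as drinking during pregnancy are semi-continuous: many people have none, and the amount varies among the rest. Building on the two-part propensity score of \citet{akkaya}, \citet{wang} estimate the causal effects of exposure status and of dose in two stages. They distinguish three classes of confounders, according to whether these affect the dose only, the status only, or both, and they assume that all three are measured. When a confounder is dropped from their models, the estimators are biased.

We ask which of the three classes actually has to be measured. A confounder of both parts might seem the most damaging one to lose. However, the dose is a noisy measurement of such a confounder. It is an awkward measurement, since it has an unknown error distribution, is missing for every unexposed person, and is itself a cause of the outcome. We show that under a logistic status model it is nevertheless enough.

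The closest idea is that of \citet{rosenbaum}, who showed that a contrast between two binary treatments can be immune to a hidden bias of any size, provided the bias is assumed to promote both treatments equally. The algebra of our weight is that of \citet{mccaffrey} for an error-prone covariate, which in their setting is recorded for everyone, has a known error distribution and does not affect the outcome. Proximal inference uses related weights and requires two proxies \citep{cui}. For an exposure with a mass at zero, \citet{caetano} identify the marginal effect near zero without instruments, and effects further away under analyticity. They need no link function, but they generate the zeros by censoring and exclude a jump in the effect at zero. A two-part model allows such a jump, so neither set of assumptions contains the other.

Our exposure model is formally a selection model with a latent factor. With no dose error and a normal factor, it is the missing data model of \citet{miao}. Regression coefficients in selection models can be identified without exclusion restrictions \citep{dm,kimlee}, but we need a different quantity, the loading of the factor. For binary responses sharing a factor, with separate errors in both equations, \citet{khan} obtain identification from two auxiliary measurements and a regressor with full support.

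In this article we identify the loading from three values of the propensity score, with no auxiliary measurement, and show that this threshold is sharp. This leads to identification of the estimands of \citet{wang} without their exchangeability assumption. With one omitted covariate and constant linear effects, and under the conditions below, the only class whose omission cannot be repaired is the one affecting status alone.

Section~\ref{sec:example} gives an example. Section~\ref{sec:model} sets out the model and the weight, Section~\ref{sec:id} treats identification, and Section~\ref{sec:est} treats estimation. Departures from the model are studied in Section~\ref{sec:mis} and limitations in Section~\ref{sec:disc}. Proofs are in the appendices.

\subsection{An Example with an Omitted Covariate}\label{sec:example}

In the second simulation design of \citet{wang}, $X_1$ and $X_2$ are standard normal with correlation $0.2$. The log odds of exposure are $\alpha_{20}+X_1\log1.2+X_2\log2$, and the log dose is $X_1+0.5X_2$ plus a normal error. With half of the sample exposed, dropping $X_2$ from the dose model reduced the coverage of a nominal 95\% interval for the dose effect to 8.4\%. Dropping it from the status and outcome models reduced coverage for the status effect to 6.8\%.

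Suppose that $X_2$ had never been recorded, and put $U=0.5(X_2-0.2X_1)$. Then $U$ is independent of $X_1$. It has coefficient $1$ in the log dose and coefficient $b=\log 4$ in the log odds. Our results show that weighting the exposed by their raw dose to the power $-b$ balances $X_2$ exactly, given $X_1$. They also show that $b$ and both causal effects can be estimated at the root-$n$ rate from the remaining data, without knowing that $U$ is normal.

\section{Causal Analysis with an Unmeasured Confounder}\label{sec:model}
\subsection{Notation and Causal Estimands}

Let $T\ge0$ be the exposure, let $A=I(T>0)$, and let $D=\log T$ when $A=1$. Any term with a factor $A$ is zero when $A=0$. We observe $(Y,A,D,\X)$, where $Y$ is the outcome and $\X$ is a vector of covariates. The potential outcomes are $Y(0,0)$ and $Y(1,d)$. For a reference dose $c$, the estimands of \citet{wang} are
\[
\Delta_D=E\{Y(1,d+1)-Y(1,d)\mid A=1\},\qquad \Delta_0(c)=E\{Y(1,c)-Y(0,0)\}.
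\]
Let $U$ be an unmeasured scalar, which may be an index of several hidden variables. Write $p(\X)=P(A=1\mid\X)$ and
\[
\mu(\X,U)=E\{Y(0,0)\mid \X,U\},\qquad \beta(d,\X,U)=E\{Y(1,d)-Y(0,0)\mid \X,U\}.
\]
The function $\mu$ is unrestricted throughout, so no covariate is assumed to be an instrument. The outcome model of \citet{wang} has the constant linear effect
\begin{equation}\label{eq:lin}
\beta(d,\x,u)=\psi_{11}(d-c)+\psi_{12},
\end{equation}
under which $\Delta_D=\psi_{11}$ and $\Delta_0(c)=\psi_{12}$.

\subsection{Identification Assumptions}

\begin{assumption}[Latent exchangeability]\label{a1}
Consistency holds without interference, and the potential outcomes are jointly independent of $(A,D)$ given $(\X,U)$. Thus
$E(Y\mid A,D,\X,U)=\mu(\X,U)+A\beta(D,\X,U)$.
\end{assumption}

\begin{assumption}[Two-part exposure model]\label{a2}
For a constant $b$ and arbitrary functions $s$ and $m$,
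\begin{equation}\label{eq:twopart}
\logit P(A=1\mid\X,U)=s(\X)+bU,\qquad D=m(\X)+U+W\quad\text{if }A=1.
\end{equation}
Given $A=1$, the error $W$ has mean zero and is independent of $(\X,U)$. Its moment generating function $M_W(t)$ is finite for all real $t$, as is $E(e^{tU}\mid\X)$.
\end{assumption}

\begin{assumption}[Independent residual confounder]\label{a3}
$U$ is independent of $\X$. By convention, $b=0$ if $U$ is degenerate.
\end{assumption}

We also take the potential outcomes to be integrable and $E(Ae^{-bD}|Y|\mid\X)$ to be finite. A quantity is \emph{identified} if any two models that satisfy the stated assumptions and give the same observed distribution agree on it.

Model \eqref{eq:twopart} results from omitting any one covariate that affects the dose from the logistic and linear models of \citet{wang}. The constant $b$ is the ratio of its status coefficient to its dose coefficient. Assumption~\ref{a3} allows that covariate to equal a function of $\X$ plus an independent residual, because the function is absorbed into $s$ and $m$. Nothing bounds the strength of the confounding.

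\subsection{Weighting by the Dose}

Since $e^{-bD}=T^{-b}$, the following quantities use a power of the raw dose as a weight:
\[
\omega=\frac{\{1-p(\X)\}e^{-bD}}{E(Ae^{-bD}\mid\X)},\qquad
c^*(\X)=\frac{E(A\omega D\mid\X)}{1-p(\X)},\qquad
\tau(\X)=\frac{E(A\omega Y\mid\X)}{1-p(\X)}-E(Y\mid A=0,\X).
\]
All three depend only on $b$ and the observed distribution. Let $F_W$ be the distribution of $W$. Let $W^*$ be independent of all other variables, with distribution $e^{-bw}F_W(dw)/M_W(-b)$, and put $D^*=m(\X)+U+W^*$.

\begin{theorem}\label{t1}
Under Assumption~\ref{a2}, for every measurable $f\ge0$,
\begin{equation}\label{eq:balance}
E\{A\omega f(\X,U,D)\mid\X\}=E\{(1-A)f(\X,U,D^*)\mid\X\}.
\end{equation}
In particular, $(\X,U)$ has the same distribution among the weighted exposed as among the unexposed. If Assumption~\ref{a1} also holds, then
\begin{equation}\label{eq:tau}
\tau(\X)=E\{\beta(D^*,\X,U)\mid A=0,\X\}.
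\end{equation}
Under \eqref{eq:lin}, this equals $\psi_{11}\{c^*(\X)-c\}+\psi_{12}$.
\end{theorem}

If $W\sim N(0,\sigma^2)$, then $W^*\sim N(-b\sigma^2,\sigma^2)$. In that case $\tau(\X)$ is the effect of having the unexposed take the raw dose that exposed people with the same $(\X,U)$ take, multiplied by $e^{-b\sigma^2}$. This interpretation needs neither Assumption~\ref{a3} nor any restriction on effect modification. Under \eqref{eq:lin}, $c^*(\X)$ is the reference dose at which $\tau(\X)$ equals the status effect.

\section{Identification of the Weight and the Causal Effects}\label{sec:id}
\subsection{The Power of the Dose}

The constant $b$ describes a variable that is never observed, and would ordinarily be a sensitivity parameter. It is in fact determined by the way the shape of the dose distribution changes with the probability of exposure. We say that $p(\X)$ \emph{takes at least three values} if it is not almost surely confined to two.

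\begin{theorem}\label{t2}
Suppose that Assumptions~\ref{a2} and \ref{a3} hold.
\begin{enumerate}
\item[(a)] If $p(\X)$ takes at least three values, then $b$ is identified from the distribution of $(A,D,\X)$.
\item[(b)] If $b\ne0$ and the support of $p(\X)$ contains an interval, then $s$, $m$ and the distributions of $U$ and $W$ are also identified, up to the location of $U$.
\end{enumerate}
\end{theorem}

Part (a) covers a single covariate with three levels that enters both parts of \eqref{eq:twopart} freely. The confounder may be discrete or continuous.

\subsection{The Effects of Exposure Status and Dose}

\begin{theorem}\label{t3}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(a)] Under \eqref{eq:lin}, if $p(\X)$ takes at least three values and $c^*(\X)$ is not constant, then $\psi_{11}$ and $\psi_{12}$ are identified.
\item[(b)] Suppose instead that $\beta(d,\x,u)=\beta(d,u)$ is continuous in $d$, with $|\beta(d,u)|\le Ce^{C(|d|+|u|)}$ for some $C$. Suppose that $b\neq0$ and that the support of $(s(\X),m(\X))$ has nonempty interior. Assume either that $W$ is normal with positive variance, or that $\beta$ is a polynomial in $d$. Then, once the location of $U$ is fixed, $\beta(\cdot,u)$ is identified for almost every value $u$ of $U$. Consequently $\Delta_D$, $\Delta_0(c)$, $E\{Y(0,0)\}$ and the curve $d\mapsto E\{Y(1,d)\}$ are identified.
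\item[(c)] Three cannot be replaced by two in part (a) or in Theorem~\ref{t2}(a). There are two models with the same observed distribution that satisfy all the other conditions of part (a), in which $p(\X)$ takes two values and $(b,\psi_{11},\psi_{12})$ equals $(\log7,0,0)$ and $(\log3,0,1/20)$, respectively.
\end{enumerate}
\end{theorem}

When $b=0$, the omitted variable confounds the dose only. Part (a) then reduces to the known use of treatment-by-covariate interactions to identify the effect of a confounded mediator \citep{tenhave}. That argument requires exposure status to be unconfounded, which fails when $b\ne0$.

Part (b) allows people to select their exposure according to its effect on them. The measured covariates may affect the outcome in any way, but may not modify the effect given $U$. The support condition holds if $\X$ has a density that is positive on an open set and $s$ and $m$ have linearly independent slope vectors. The latter is the case when there are both dose-only and status-only covariates, as in the first simulation design of \citet{wang}. The theorems can also be applied within strata of a covariate that modifies the effect or the distribution of $U$.

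\section{Two-Stage Estimation}\label{sec:est}

We now take $n$ independent observations from the linear model. Let $\bar\X=(1,\X')'$.

\begin{assumption}[Linear model]\label{a4}
Equation \eqref{eq:lin} holds, $m(\X)=\bar\X'\boldsymbol\alpha_1$, $s(\X)=\bar\X'\boldsymbol\alpha_2$ and $b\ne0$. The support of $\X$ contains a line segment on which $s$ is not constant. The matrix $E(\bar\X\bar\X')$ is nonsingular, $E(Y^4)<\infty$, and $E(e^{t\|\X\|})<\infty$ for all $t$.
\end{assumption}

\subsection{Stage I: The Weight}

The proof of Theorem~\ref{t1} shows that $\omega=\exp(-\bar\X'\bdelta-bD)$, where $\bar\X'\bdelta=s(\X)-bm(\X)+\log M_W(-b)$. Put $\bphi=(\bdelta',b)'$ and
\[
h(\bphi)=A\exp(-\bar\X'\bdelta-bD)-(1-A),
\]
so that $E\{h(\bphi)\mid\X\}=0$. This restriction has the same form as in exponential tilting for nonignorable missing data \citep{kimyu}. We impose it through a kernel minimum distance criterion, as in \citet{lavergne}. With $\mathcal K(\x,\tilde\x)=\exp(-\|\x-\tilde\x\|^2)$, define
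\[
Q_n(f)=n^{-2}\sum_{i=1}^n\sum_{j=1}^n\mathcal K(\X_i,\X_j)f_if_j
\]
for any function $f$ of one observation. Let $\hat\bphi$ minimize $Q_n\{h(\cdot)\}$ over a compact set $\Theta$ whose interior contains $\bphi$. This stage does not use the outcome.

\subsection{Stage II: The Causal Effects}

Let $\mathbf B=(A(D-c),A)'$, $\bpsi=(\psi_{11},\psi_{12})'$ and
\[
R(\bphi,\bpsi)=h(\bphi)(Y-\mathbf B'\bpsi).
\]
By Theorem~\ref{t1}, $E\{R(\bphi,\bpsi)\mid\X\}=E\{h(\bphi)\mu(\X,U)\mid\X\}=0$. Let $\hat\bpsi$ minimize the quadratic function $Q_n\{R(\hat\bphi,\cdot)\}$. Neither stage estimates $\mu$ or the distributions of $U$ and $W$.

\subsection{Large Sample Properties}

Write $\bOmega=(\bphi',\bpsi')'$ and $\dot h=\partial h/\partial\bphi$. At the true parameter, define
\[
\mathbf v_1(\x)=E\{\dot h\,\mathcal K(\X,\x)\},\qquad \mathbf v_2(\x)=E\{h\mathbf B\,\mathcal K(\X,\x)\}.
\]
Holding these functions fixed, let $\boldsymbol\Psi(\bOmega)=\big(\mathbf v_1(\X)'h(\bphi),\ \mathbf v_2(\X)'R(\bphi,\bpsi)\big)'$.

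\begin{theorem}\label{t4}
Under Assumptions~\ref{a1}--\ref{a4}, the matrix $\mathcal A=-E(\partial\boldsymbol\Psi/\partial\bOmega')$ is nonsingular and
\[
\sqrt n(\hat\bOmega-\bOmega)\ \xrightarrow{d}\ N\{\mathbf 0,\ \mathcal A^{-1}\mathcal B(\mathcal A^{-1})'\},\qquad \mathcal B=E(\boldsymbol\Psi\boldsymbol\Psi').
\]
Replacing expectations by sample averages and $\bOmega$ by $\hat\bOmega$ gives a consistent covariance estimator.
\end{theorem}

Uniqueness of the solution and the rank condition are proved here, and $c^*(\X)$ is automatically nonconstant. The example of Section~\ref{sec:example} satisfies every assumption.

\section{Implications of Misspecifying the Exposure Model}\label{sec:mis}
\subsection{A Second Hidden Variable}

Suppose that the log odds are $s(\X)+bU+\xi$, where $\xi$ is a second hidden variable confined to an interval of length $\log\Gamma$. Let Assumptions~\ref{a1} and \ref{a2} otherwise hold, conditioning on $(U,\xi)$ in place of $U$. Appendix~\ref{app:A} shows that
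\begin{equation}\label{eq:sens}
\left|\tau(\X)-\frac{E\{e^\xi\beta(D^*,\X,U,\xi)\mid A=0,\X\}}{E(e^\xi\mid A=0,\X)}\right|
\le\frac{\Gamma-1}{2\sqrt\Gamma}\,\mathrm{sd}(Y\mid A=0,\X).
\end{equation}
For a given $b$, the weighted contrast therefore stays close to a weighted average causal effect, however strong $U$ is. This parallels the separation of generic and differential biases in \citet{rosenbaum}. Theorem~\ref{t2} does not cover this larger model.

\subsection{A Confounder of Status Alone}

An omitted variable that does not affect the dose cannot be corrected for when $s$ and $\mu$ are unrestricted. To see this, let $V\sim N(0,1)$ be independent of $\X$. Let the log odds be $s(\X)+V$ with $s$ bounded, and let $D=m(\X)+W$ with an independent error. Put
\[
Y=V/\lambda(\X),\qquad \lambda(\X)=E(V\mid A=1,\X)-E(V\mid A=0,\X)>0.
\]
The exposure has no effect, but $E(Y\mid A,D,\X)$ equals $A$ plus a function of $\X$. An unconfounded model that draws the potential outcomes from the observed conditional distributions gives the same data and has $\psi_{12}=1$. That second model has $b=0$. Hence finding $b=0$ does not rule out a confounder of status alone.

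\subsection{Other Link Functions}

Fix the covariates. Let $P(A=1\mid U=u)=g(u)$, where $g:\mathbb R\to(0,1)$ is monotone, and let $D=U+W$ with $W\sim N(0,\sigma^2)$ and $\sigma>0$. A measurable $w\ge0$ \emph{balances at $\sigma$} if, for every two-point distribution of $U$, we have $0<E\{Aw(D)\}<\infty$ and the $w(D)$-weighted distribution of $U$ among the exposed equals its distribution among the unexposed.

\begin{theorem}\label{t5}
Some $w$ balances at two different values of $\sigma$ if and only if $\logit g$ is affine. For the probit and complementary log--log links with nonzero slope, no $w$ balances at any $\sigma$.
\end{theorem}

The logit has a similarly exceptional place in binary panel models \citep{chamberlain}.

\section{Discussion}\label{sec:disc}

In the logistic two-part model, exposure status and dose together carry enough information to remove one shared hidden confounder. Exchangeability given the measured covariates is replaced by three main restrictions: a single hidden index, a logit link in that index, and independence of the index from the covariates. These restrictions need subject-matter justification. The last is used only to learn the latent exposure model. If $b$ is supplied, Theorem~\ref{t1} holds under arbitrary dependence.

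Our results concern identification and large samples, and we have not studied finite sample performance. Theorem~\ref{t4} is not uniform as $b$ or the variance of $U$ approaches zero. Information about $b$ may be weak in a cohort of a few hundred, and the weights $T^{-b}$ can be highly variable. In such a study it may be preferable to report the weighted contrast over a range of $b$, together with \eqref{eq:sens}. Theorem~\ref{t3}(b) inverts integral transforms, and we give no rate for the resulting curve. Efficient estimation, and inference that remains valid under weak identification, are left open.

\appendix
\numberwithin{equation}{section}

\section{Proof of the Balancing Property}\label{app:A}
\subsection{Proof of Theorem~\ref{t1}}

Write $\pi=\expit\{s(\X)+bU\}$, so that $\pi e^{-bU}=e^{s(\X)}(1-\pi)$. By the definition of $W^*$,
\begin{align*}
E\{Ae^{-bD}f(\X,U,D)\mid\X,U\}
&=\pi e^{-bm(\X)-bU}M_W(-b)\,E\{f(\X,U,D^*)\mid\X,U\}\\
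&=e^{\rho(\X)}E\{(1-A)f(\X,U,D^*)\mid\X,U\},
\end{align*}
where $\rho=s-bm+\log M_W(-b)$. Average over $U$ given $\X$. Taking $f=1$ shows that $\omega=e^{-\rho(\X)-bD}$, and \eqref{eq:balance} follows. It extends to signed $f$ whenever either side is finite for $|f|$.

By Assumption~\ref{a1} and \eqref{eq:balance},
\[
E(A\omega Y\mid\X)=E[(1-A)\{\mu(\X,U)+\beta(D^*,\X,U)\}\mid\X].
\]
Since $E\{(1-A)Y\mid\X\}=E\{(1-A)\mu(\X,U)\mid\X\}$, this gives \eqref{eq:tau}. Taking $f(\x,u,d)=d$ gives $c^*(\X)=E(D^*\mid A=0,\X)$, and hence the last claim. \qed

\subsection{Proof of the Bound \eqref{eq:sens}}

Now $\pi e^{-bU}=e^{s(\X)+\xi}(1-\pi)$, so the preceding calculation holds with the unexposed reweighted in proportion to $e^\xi$. The difference in \eqref{eq:sens} therefore equals
\[
\cov(Y,e^\xi\mid A=0,\X)/E(e^\xi\mid A=0,\X).
\]
A variable in $[1,\Gamma]$ with mean $a$ has variance at most $(\Gamma-a)(a-1)$, and $(\Gamma-a)(a-1)/a^2\le(\Gamma-1)^2/(4\Gamma)$. The Cauchy--Schwarz inequality completes the proof. \qed

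\section{Results on Identification}

Let $F$ be the distribution of $U$, and put $N(t;s)=E\{e^{tU}\expit(s+bU)\}$. Under Assumptions~\ref{a2} and \ref{a3},
\begin{equation}\label{eq:mgf}
E(Ae^{tD}\mid\X=\x)=e^{tm(\x)}M_W(t)N\{t;s(\x)\}.
\end{equation}
In particular, $p(\x)=N\{0;s(\x)\}$ is a continuous, strictly increasing function of $s(\x)$.

\begin{lemma}\label{lem}
Let $b\ne0$ and let $\nu$ be a finite signed measure on $\mathbb R$. If $\int(e^{bu}+z)^{-1}\nu(du)=0$ for all $z$ in an open subinterval of $(0,\infty)$, then $\nu=0$.
\end{lemma}

\begin{proof}
The integral is analytic in $z>0$, so it vanishes for every $z>0$. It equals
\[
\int_0^\infty e^{-zy}\Big\{\int\exp(-ye^{bu})\,\nu(du)\Big\}dy .
\]
Applying uniqueness of Laplace transforms twice shows that the image of $\nu$ under the injective map $u\mapsto e^{bu}$ is zero.
\end{proof}

\subsection{Proof of Theorem~\ref{t2}}

Mark by tildes a second model with the same distribution of $(A,D,\X)$. The conditional distributions of $(A,D)$ agree on a set $\mathcal X_0$ of covariate values that has probability one. Choose $\x_1,\x_2,\x_3\in\mathcal X_0$ with $p(\x_1)>p(\x_2)>p(\x_3)$, and put
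\[
G=e^{bU},\qquad z_j=e^{-s(\x_j)},\qquad m_j=m(\x_j),\qquad N_j(t)=E\Big(e^{tU}\frac{G}{G+z_j}\Big).
\]
Then $z_1<z_2<z_3$, and likewise $\tilde z_1<\tilde z_2<\tilde z_3$.

\paragraph{Step 1: Removing $m$ and $W$.}
As in \citet{dm}, we use tail behaviour to separate location from selection. By \eqref{eq:mgf},
\[
e^{t(m_j-m_1)}N_j(t)/N_1(t)=e^{t(\tilde m_j-\tilde m_1)}\tilde N_j(t)/\tilde N_1(t)\qquad\text{for all }t\in\mathbb R.
\]
We have $z_1/z_j\le N_j/N_1\le1$, and similarly in the second model. Letting $t\to\infty$ forces $m_j-m_1=\tilde m_j-\tilde m_1$. Hence
\begin{equation}\label{eq:ratio}
N_j/N_1=\tilde N_j/\tilde N_1,\qquad j=1,2,3.
\end{equation}

\paragraph{Step 2: The sign of $b$.}
The ratio $N_j(t)/N_1(t)$ is the mean of $(G+z_1)/(G+z_j)$ under the probability measure $\nu_t$ proportional to $e^{tU}G(G+z_1)^{-1}dF$. Therefore
\[
\frac{d}{dt}\frac{N_2(t)}{N_1(t)}=\cov_{\nu_t}\Big(U,\frac{G+z_1}{G+z_2}\Big).
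\]
The second argument is strictly increasing in $G$, and $U$ is nondegenerate if $b\ne0$. So this derivative has the sign of $b$, and vanishes if $b=0$. By \eqref{eq:ratio}, $b$ and $\tilde b$ have the same sign. If both are zero, part (a) holds. If both are negative, change the signs of $D$, $m$, $U$, $W$ and $b$ in both models. We may thus assume that $b,\tilde b>0$.

\paragraph{Step 3: Reduction to one discrepancy.}
As $t\to-\infty$, $G$ converges in $\nu_t$-probability to its essential infimum $g_0\ge0$. Indeed, if $u_1<u_2$ and $P(U\le u_1)>0$, then for $t<0$,
\[
\nu_t(U>u_2)\le e^{t(u_2-u_1)}/\nu_0(U\le u_1)\longrightarrow0.
\]
Thus $N_j(t)/N_1(t)\to(g_0+z_1)/(g_0+z_j)$. By \eqref{eq:ratio}, the vectors $(g_0+z_j)_j$ and $(\tilde g_0+\tilde z_j)_j$ are proportional.

Shifting $\tilde U$ by a constant, and compensating in $\tilde s$ and $\tilde m$, multiplies $\tilde G$ and every $\tilde z_j$ by a common positive factor and preserves \eqref{eq:ratio}. Choose the shift that makes the two vectors equal. Then
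\[
\tilde z_j=z_j+\alpha,\qquad j=1,2,3,
\]
for some $\alpha$. Interchanging the models if necessary, take $\alpha\ge0$. By \eqref{eq:ratio}, $\tilde N_j(t)=C(t)N_j(t)$ for a positive function $C$ that does not depend on $j$. Moreover $C(0)=1$, because $N_j(0)=p(\x_j)=\tilde N_j(0)$.

\paragraph{Step 4: Matching two moments.}
Let $\Pi(y)=\prod_{j=1}^3(y+z_j)$, and define
\[
H(t)=E\Big\{\frac{e^{tU}G}{\Pi(G)}\Big\},\qquad
\tilde H(t)=E\Big\{\frac{e^{t\tilde U}\tilde G}{\Pi(\tilde G+\alpha)}\Big\}.
\]
Let $E_t$ and $\tilde E_t$ be expectations under the probability measures obtained by normalizing these integrands. With $\Pi_j(y)=\Pi(y)/(y+z_j)$,
\[
N_j(t)=H(t)E_t\Pi_j(G),\qquad \tilde N_j(t)=\tilde H(t)\tilde E_t\Pi_j(\tilde G+\alpha).
\]
Since the $z_j$ are distinct, the $\Pi_j$ span the polynomials of degree at most two. Hence $\tilde H(t)\tilde E_tq(\tilde G+\alpha)=C(t)H(t)E_tq(G)$ for every such polynomial $q$. Taking $q=1$ gives $\tilde H=CH$, and so
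\begin{equation}\label{eq:quad}
\tilde H(0)=H(0),\qquad \tilde E_tq(\tilde G+\alpha)=E_tq(G)\quad(\deg q\le2,\ t\in\mathbb R).
\end{equation}

Put $k(t)=E_tG=H(t+b)/H(t)$. This function is strictly increasing, since its derivative is the covariance of $U$ and $G$ under $E_t$. Also
\[
E_0G^2=k(0)k(b),\qquad E_0G^{-1}=1/k(-b).
\]
The same identities hold in the second model with $\tilde b$ and $\tilde k(t)=\tilde E_t\tilde G$. By \eqref{eq:quad}, $\tilde k=k-\alpha>0$, and the variance of $\tilde G$ under $\tilde E_0$ equals that of $G$ under $E_0$. Thus
\[
k(0)\{k(b)-k(0)\}=\{k(0)-\alpha\}\{k(\tilde b)-k(0)\}.
\]
It follows that $\tilde b=b$ if $\alpha=0$, and that $\tilde b>b$ if $\alpha>0$.

\paragraph{Step 5: Total mass.}
Both confounder distributions have mass one, so
\[
H(0)E_0\{\Pi(G)/G\}=1=\tilde H(0)\tilde E_0\{\Pi(\tilde G+\alpha)/\tilde G\}.
\]
For $a\ge0$, let $q_a$ be the quadratic $q_a(y)=\{\Pi(y)-\Pi(a)\}/(y-a)$. Then
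\[
\frac{\Pi(G)}{G}=q_0(G)+\frac{\Pi(0)}G,\qquad
\frac{\Pi(\tilde G+\alpha)}{\tilde G}=q_\alpha(\tilde G+\alpha)+\frac{\Pi(\alpha)}{\tilde G}.
\]
Using \eqref{eq:quad}, we obtain
\begin{equation}\label{eq:mass}
E_0q_0(G)+\frac{\Pi(0)}{k(-b)}=E_0q_\alpha(G)+\frac{\Pi(\alpha)}{k(-\tilde b)-\alpha}.
\end{equation}
Suppose that $\alpha>0$. Because $\Pi$ has positive coefficients, $q_\alpha>q_0$ on $(0,\infty)$ and $\Pi(\alpha)>\Pi(0)>0$. Because $\tilde b>b$, we have $0<k(-\tilde b)-\alpha<k(-b)$. Each term on the right of \eqref{eq:mass} then exceeds its counterpart on the left, a contradiction. Hence $\alpha=0$ and $\tilde b=b$, which proves (a).

\paragraph{Step 6: The rest of the model.}
Let $b\neq0$. Before the shift in Step 3, the conclusion $\alpha=0$ says that $\tilde s-s$ has the same value at any three points of $\mathcal X_0$ with distinct propensities. Points with equal propensities have equal $s$ and equal $\tilde s$. So $\tilde s-s$ is constant on $\mathcal X_0$, and we may locate $\tilde U$ so that $\tilde s=s$.

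Equality of $1-p(\x)$ in the two models now gives $\int(e^{bu}+z)^{-1}(F-\tilde F)(du)=0$ at $z=e^{-s(\x)}$ for $\x\in\mathcal X_0$. By continuity and the support condition, this holds on an interval. Lemma~\ref{lem} gives $\tilde F=F$. Equation \eqref{eq:mgf} then determines $e^{tm(\x)}M_W(t)$. Since $W$ has mean zero, this determines $m$ and $F_W$. \qed

\subsection{Proof of Theorem~\ref{t3}}

\paragraph{Part (a).}
Theorem~\ref{t2}(a) identifies $b$, and therefore $\tau$ and $c^*$. By Theorem~\ref{t1}, the point $(c^*(\X)-c,\tau(\X))$ lies almost surely on the line with slope $\psi_{11}$ and intercept $\psi_{12}$. Two distinct values of $c^*(\X)$ determine this line.

\paragraph{Part (b).}
By Theorem~\ref{t2}(b), two models with the same observed distribution may be taken to share $b$, $s$, $m$, $F$ and $F_W$. They also share $\tau$. Let $\eta=\beta-\tilde\beta$ and $\bar\eta(y,u)=E\eta(y+W^*,u)$. By \eqref{eq:tau},
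\[
\int\frac{\bar\eta(m+u,u)}{e^{bu}+e^{-s}}\,F(du)=0
\]
almost surely at $(s,m)=(s(\X),m(\X))$. The growth bound and dominated convergence make the left side continuous in $(s,m)$. It therefore vanishes on the support, and hence on an open rectangle $I\times J$.

For each rational $m\in J$, apply Lemma~\ref{lem} to $\nu(du)=\bar\eta(m+u,u)F(du)$. It follows that, for $F$-almost every $u$, the continuous function $\bar\eta(\cdot,u)$ vanishes on $J+u$. Fix such a $u$.

If $\eta(\cdot,u)$ is a nonzero polynomial, then $\bar\eta(\cdot,u)$ is a polynomial with the same leading term, which is impossible. If $W\sim N(0,\sigma^2)$, then $\bar\eta(y,u)$ is a nonvanishing function of $y$ times
\[
\int\eta(d,u)\exp\{-d^2/(2\sigma^2)-bd\}\,e^{yd/\sigma^2}\,\mathrm dd .
\]
By the growth bound, this integral is entire in $y$, so it vanishes identically. Uniqueness of Fourier transforms and continuity give $\eta(\cdot,u)=0$. Thus $\beta$ is identified in both cases.

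The joint distribution of $(\X,U,A,D)$ is also identified. The remaining claims follow from
\begin{gather*}
\Delta_0(d)=E\beta(d,U),\qquad \Delta_D=E\{\beta(d+1,U)-\beta(d,U)\mid A=1\},\\
E\{Y(0,0)\mid\X\}=E(Y\mid\X)-E\{A\beta(D,U)\mid\X\}.
\end{gather*}

\paragraph{Part (c).}
Let $X$ be uniform on $\{1,2\}$, let $Y$ be binary, and let $\varepsilon$ be an independent standard normal variable. Put $\gamma_1=4/15$ and $\gamma_2=1/4$.

In the first model, $U$ is Bernoulli$(1/2)$. The odds of exposure are $7^U/2$ when $X=1$ and $2\cdot7^U/7$ when $X=2$. The dose is $D=U+V+\varepsilon$, where $V$ is an independent Bernoulli$(3/4)$ variable, so $m=3/4$ and $W=V-3/4+\varepsilon$. The exposure has no effect, and $P(Y=1\mid A,D,X,U)=1/2+\gamma_XU$.

In the second model, $\tilde U$ takes the values $0,1,2$ with probabilities $(12,32,28)/72$. The odds of exposure are $3^{\tilde U}/3$ when $X=1$ and $3^{\tilde U}/5$ when $X=2$, and $D=\tilde U+\varepsilon$.

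Let $r_x(j)=E(U\mid U+V=j,A=1,X=x)$ in the first model. Direct calculation gives the following, with vectors indexed from $j=0$.
\[
\begin{array}{lcc}
\hline
 & x=1 & x=2\\ \hline
P(A=1,U=j\mid X=x) & (3,7)/18 & (2,6)/18\\
P(A=1,U+V=j\mid X=x) & (3,16,21)/72 & (2,12,18)/72\\
P(A=1,\tilde U=j\mid X=x) & (3,16,21)/72 & (2,12,18)/72\\
r_x(j) & (0,7/16,1) & (0,1/2,1)\\
P(\tilde U=j\mid A=0,X=x) & (9,16,7)/32 & (1,2,1)/4\\
E(U\mid A=0,X=x) & 1/4 & 3/10\\
E\{r_x(\tilde U)\mid A=0,X=x\} & 7/16 & 1/2\\ \hline
\end{array}
\]
The second and third rows show that the distributions of $(A,D,X)$ agree. Complete the second model by setting
\[
P(Y=1\mid A,D,X,\tilde U)=\tfrac12+\gamma_Xr_X(\tilde U)-\tfrac1{20}+\tfrac1{20}A.
\]
Among the exposed, $(Y,D,X)$ has the same distribution in both models by the definition of $r_x$. Among the unexposed, the distributions agree because $\gamma_1(7/16-1/4)=\gamma_2(1/2-3/10)=1/20$.

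Finally, $c^*(x)$ is a constant plus the mean of the confounder given $A=0$ and $X=x$. These means are $1/4$ and $3/10$ in the first model, and $15/16$ and $1$ in the second. So $c^*$ is nonconstant in both. \qed

\section{Proof of Theorem~\ref{t4}}

\subsection{Uniqueness and Rank}

Let $K(t)=\log E(e^{tU})$, which is strictly convex because $U$ is nondegenerate. The function $\expit(s+bu)$ is analytic and bounded in modulus by one on the strip $|\mathrm{Im}\,s|<\pi/2$. Hence $N(t;s)$ and $\partial_tN(t;s)$ are real analytic in $s$. By dominated convergence,
\[
N(t;s)\to e^{K(t)}\quad(s\to\infty),\qquad e^{-s}N(t;s)\to e^{K(t+b)}\quad(s\to-\infty),
\]
and the derivatives in $t$ converge in the same way. We use the following fact twice: a real analytic function on $\mathbb R$ with different finite limits at $\pm\infty$ is not affine on any interval.

Suppose that $E\{h(\bphi^\dagger)\mid\X\}=0$ almost surely. Since $1-p(\x)=e^{-s(\x)}N\{-b;s(\x)\}$, equation \eqref{eq:mgf} shows that $\ell\{s(\x)\}$ almost surely equals an affine function of $\x$, where
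\[
\ell(s)=\log N(-b^\dagger;s)-\log N(-b;s).
\]
By continuity the equality holds on the segment in Assumption~\ref{a4}, so $\ell$ is affine on an interval. With $\epsilon=b-b^\dagger$, its limits are
\[
\ell(\infty)=K(-b+\epsilon)-K(-b),\qquad \ell(-\infty)=K(\epsilon)-K(0).
\]
Since $b\ne0$ and $K$ is strictly convex, these differ unless $\epsilon=0$. Thus $b^\dagger=b$. Then $\bar\X'(\bdelta^\dagger-\bdelta)=0$ almost surely, and so $\bphi^\dagger=\bphi$.

Next, Theorem~\ref{t1} gives $c^*(\x)=m(\x)+E(W^*)+\chi\{s(\x)\}$, where $\chi(s)=\partial_t\log N(t;s)|_{t=-b}$. The limits of $\chi$ are $K'(-b)$ and $K'(0)$, which differ. So $c^*$ is not affine on the segment, and the components of $(\bar\X',c^*(\X))$ are linearly independent random variables. Consequently each of
\begin{equation}\label{eq:rank}
E(\dot h\mid\X)=-\{1-p(\X)\}\begin{pmatrix}\bar\X\\ c^*(\X)\end{pmatrix},\qquad
E(h\mathbf B\mid\X)=\{1-p(\X)\}\begin{pmatrix}c^*(\X)-c\\1\end{pmatrix}
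\end{equation}
has linearly independent components.

\subsection{Consistency and Asymptotic Normality}

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\mathcal K$, in which $\mathcal K(\x,\cdot)$ has norm one. Let $\mathbb P_n$ denote the sample average. Define
\[
[f]=E\{f\,\mathcal K(\X,\cdot)\},\qquad [f]_n=\mathbb P_n\{f\,\mathcal K(\X,\cdot)\},
\]
componentwise for vectors, so that $Q_n(f)=\|[f]_n\|^2$. The Gaussian kernel has a nowhere vanishing Fourier transform. Hence $[f]=0$ if and only if $E(f\mid\X)=0$ almost surely, and in that case $E\|[f]_n\|^2=E(f^2)/n$. By \eqref{eq:rank}, the Gram matrices
\[
\mathbf J_1=\langle[\dot h],[\dot h]'\rangle=E(\mathbf v_1\dot h'),\qquad
\mathbf J_2=\langle[h\mathbf B],[h\mathbf B]'\rangle=E(\mathbf v_2h\mathbf B')
\]
are positive definite.

Both $\X$ and $AD$ have all exponential moments, and $E(Y^4)<\infty$. So $h$ and $\dot h$, multiplied by any of $1$, $Y$ or a component of $\mathbf B$, are continuous in $\bphi$ with square-integrable envelopes on $\Theta$. For these functions, the uniform law of large numbers in the separable space $\mathcal H$ gives $[f]_n\to[f]$ in probability, uniformly on $\Theta$. The continuous function $\|[h(\cdot)]\|$ vanishes only at $\bphi$, so $\hat\bphi$ is consistent.

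With probability tending to one, $\langle[\dot h(\hat\bphi)]_n,[h(\hat\bphi)]_n\rangle=\mathbf 0$. Moreover,
\[
[h(\hat\bphi)]_n=[h]_n+\{[\dot h]+o_p(1)\}'(\hat\bphi-\bphi),\qquad \|[h]_n\|=O_p(n^{-1/2}).
\]
The reproducing property gives $\langle[\dot h],[h]_n\rangle=\mathbb P_n(\mathbf v_1h)$. Therefore
\[
\{\mathbf J_1+o_p(1)\}(\hat\bphi-\bphi)=-\mathbb P_n(\mathbf v_1h)+o_p(n^{-1/2}).
\]

The Stage II equations are $\langle[h(\hat\bphi)\mathbf B]_n,[R(\hat\bphi,\hat\bpsi)]_n\rangle=\mathbf 0$, where
$R(\hat\bphi,\hat\bpsi)=R(\hat\bphi,\bpsi)-h(\hat\bphi)\mathbf B'(\hat\bpsi-\bpsi)$.
Expanding $R(\hat\bphi,\bpsi)$ in the same way gives
\[
\{\mathbf J_2+o_p(1)\}(\hat\bpsi-\bpsi)=\mathbb P_n(\mathbf v_2R)+\mathbf J_{21}(\hat\bphi-\bphi)+o_p(n^{-1/2}),
\]
with $\mathbf J_{21}=E\{\mathbf v_2(Y-\mathbf B'\bpsi)\dot h'\}$. The matrix
\[
\mathcal A=\begin{pmatrix}-\mathbf J_1&\mathbf 0\\-\mathbf J_{21}&\mathbf J_2\end{pmatrix}
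\]
is nonsingular, and the two expansions yield $\hat\bOmega-\bOmega=\mathcal A^{-1}\mathbb P_n\boldsymbol\Psi+o_p(n^{-1/2})$. The central limit theorem gives the stated limit.

Convergence in $\mathcal H$ implies uniform convergence, so the sample versions of the bounded functions $\mathbf v_1$ and $\mathbf v_2$ are uniformly consistent. The same envelopes then give consistency of the covariance estimator. \qed

\section{Proof of Theorem~\ref{t5}}

Put $o=(1-g)/g$, and let $w_\sigma(u)=E\{w(u+W)\}$ for $W\sim N(0,\sigma^2)$. Balance for a distribution on two points says that $w_\sigma/o$ has the same finite positive value at both. Hence $w$ balances at $\sigma$ if and only if
\begin{equation}\label{eq:link}
w_\sigma=C_\sigma\,o\quad\text{on }\mathbb R,\qquad\text{for some }0<C_\sigma<\infty.
\end{equation}
In that case $e^{u^2/(2\sigma^2)}w_\sigma(u)$ is a two-sided Laplace transform that is finite on all of $\mathbb R$. So $w_\sigma$ and $o$ extend to entire functions.

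If $\logit g(u)=s+bu$, then $w(d)=e^{-bd}$ satisfies \eqref{eq:link} for every $\sigma$. Conversely, suppose that \eqref{eq:link} holds at $\sigma_1<\sigma_2$. Then $o=o*\nu$, where $\nu$ is $C_{\sigma_1}/C_{\sigma_2}$ times the $N(0,\sigma_2^2-\sigma_1^2)$ distribution.

We use the theorem of \citet{deny}: if a measure $\nu$ on $\mathbb R$ has a strictly positive density, then every nonnegative continuous solution of $f=f*\nu$ is a nonnegative mixture of the functions $e^{\lambda u}$ for which $\int e^{-\lambda y}\nu(dy)=1$. Here there are at most two such exponents, of the form $\pm\lambda$. Thus $o(u)=c_1e^{\lambda u}+c_2e^{-\lambda u}$ with $c_1,c_2\ge0$. Monotonicity forces $\lambda c_1c_2=0$, so $\logit g=-\log o$ is affine.

Finally, suppose that $g$ is entire and that \eqref{eq:link} holds for one $\sigma$. The identity $g\,(1+w_\sigma/C_\sigma)=1$ extends to $\mathbb C$, so $g$ has no complex zero. The function $1-\exp(-e^u)$ vanishes where $e^u=2\pi i$. The normal distribution function $\Phi$ is entire of order two. If it had no zero, Hadamard's theorem would make $\log\Phi$ a polynomial, which is impossible because $\log\Phi$ is nonconstant and tends to zero at $+\infty$. A nonconstant affine change of argument preserves the existence of zeros, so both links are excluded. \qed

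\end{document}
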